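# Matrices and polytopes that are safe for the dual affine scaling algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which restrictions lead the dual affine scaling algorithm to an optimal solution for every objective, every interior starting point and every fixed fraction $\lambda<1$ of the step to the boundary. For a matrix with bounded feasible regions, this holds for all right hand sides if and only if no circuit has two positive and two negative entries. For a polytope described without redundant restrictions, it holds if and only if the polytope is simple. The failures come from a geometric criterion that is often satisfied. For instance, in every assignment problem of order at least three with a unique best and a unique second best solution, and for every $\lambda$ close enough to $1$, some starting points lead to the second best solution.

**key words.** affine scaling algorithm, degeneracy, circuits, simple polytopes.

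## 1. Introduction

Consider the linear program $\Pi(A,b,c)$,

$$\text{minimize}\quad c^tx,\qquad\text{subject to}\quad A^tx\ge b, \tag{1.1}$$

where the $n\times m$ matrix $A$ has nonzero columns $a_1,\dots,a_m$. We use the terminology of Mascarenhas [M1]. The feasible region is $\mathcal F$ and its interior is $\mathcal F^+$. The program is *acceptable* if $A$ has rank $n$, $c\neq0$, $\mathcal F^+\ne\emptyset$ and an optimal solution exists. Let $\xi=A^tx-b$ be the slacks and $[\xi]$ the corresponding diagonal matrix. The dual affine scaling algorithm with fraction $\lambda\in(0,1)$ replaces $x\in\mathcal F^+$ by

$$x-\frac{\lambda}{\chi}\,d,\qquad d=d(x)=(A[\xi]^{-2}A^t)^{-1}c,\qquad \chi=\max_i\frac{a_i^td}{\xi_i}. \tag{1.2}$$

For acceptable programs the iterates $x^k$ have a limit $\bar x$ ([MTW], [M1, Theorem 1]).

The limit is optimal if $\lambda\le 2/3$ [TM], and also if $\lambda\le 2\alpha/(3\alpha-1)$, where $\alpha$ restrictions bind at $\bar x$ [S]. For arbitrary $\lambda$, optimality is proved in [M1] in two cases: when the restrictions binding at $\bar x$ are linearly independent, and when $n=2$. On the other side, [M2] has examples in three variables that fail for $\lambda=0.999$, and [TT] extends the failure to all $\lambda$ above about $0.91$.

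We ask what the two good cases of [M1] have in common, and exactly how far they extend. Suppose that $\mathcal F$ is bounded and $\mathcal F^+\neq\emptyset$. We call $(A,b)$ *safe* if $\bar x$ is optimal for all $c\ne0$, $x^0\in\mathcal F^+$ and $\lambda\in(0,1)$. We call $A$ *safe* if $(A,b)$ is safe for every $b$ with $\mathcal F^+\ne\emptyset$. A vertex $v$ is a *trap* of $\Pi$ if it is not optimal and, for every $\lambda$ close enough to $1$, there are points $x^0\in\mathcal F^+$ arbitrarily near $v$ for which $\bar x=v$.

A *circuit* of $A$ is a nonzero solution of $A\omega=0$ with minimal support. We call it *crossing* if it has at least two positive and at least two negative entries. A polytope in $\mathbb R^n$ is *simple* if each vertex lies on exactly $n$ facets.

**Theorem 1.** *If the columns of $A$ positively span $\mathbb R^n$, so that all its feasible regions are bounded, then the following are equivalent:*

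1. *$A$ is safe.*
2. *$A$ has no crossing circuit.*
3. *Every polytope $\{x: A^tx\ge b\}$ with nonempty interior is simple.*

*If they fail, then some acceptable program $\Pi(A,b,c)$ has a trap.*

**Theorem 2.** *Let $\mathcal F$ be a polytope with nonempty interior. Every vertex that lies on more than $n$ facets is a trap for all $c$ in a nonempty open set. If the $m$ restrictions define $m$ distinct facets, then $(A,b)$ is safe if and only if $\mathcal F$ is simple.*

Both theorems are deduced in section 4 from two local results, in which $\mathcal F$ may be unbounded. The first one is proved in section 2.

**Theorem 3.** *Let $\Pi$ be acceptable, $x^0\in\mathcal F^+$ and $\lambda\in(0,1)$. If no crossing circuit is supported on the restrictions binding at $\bar x$, then $\bar x$ is optimal.*

Independent columns have no circuits, and circuits in the plane have at most three nonzero entries. Thus Theorem 3 contains both optimality theorems of [M1]. The second local result is proved in section 3.

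**Theorem 4.** *Let $\Pi$ be acceptable and let $v$ be a vertex that is not optimal. Suppose that $v$ is the unique minimizer of $c^tx$ on each of two faces $G_1,G_2$ of $\mathcal F$, and that no facet contains both faces. Then $v$ is a trap.*

The iterates in Theorem 4 alternate between the vicinities of $G_1$ and $G_2$. The idea of such a two-step cycle comes from [M2], and its explanation by Newton's method for the analytic center comes from [TT]. Those papers treat particular programs. Theorem 4 needs no symmetry and holds in any dimension, and it shows that traps occur in familiar problems with generic costs.

**Corollary 1.** *(a) Consider the polytope of doubly stochastic matrices of order at least $3$. If the best and the second best permutation matrices are both unique, then the second best is a trap.*

*(b) Consider the ball $\|x\|_1\le1$ in $\mathbb R^n$. The vertex $-\operatorname{sign}(c_i)e_i$ is a trap whenever $\min_l|c_l|<|c_i|<\max_l|c_l|$.*

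In (a) we use coordinates on the affine hull and the restrictions $x_{ij}\ge0$, so that (1.2) is the usual primal affine scaling algorithm. In section 5 we show that the second part of Theorem 2 does need its hypothesis on the restrictions.

**Theorem 5.** *There is a description of a tetrahedron, with redundant restrictions, for which some iterates converge to a vertex that is not optimal when $\lambda=35/36$.*

The bad starting points that we construct are special, and we do not claim that they form a set of positive measure. How close $\lambda$ must be to $1$ depends on the program.

## 2. Convergence to the optimum

**Proof of Theorem 3.** Let $J$ be the set of restrictions binding at $\bar x$. We will show that, if $\bar x$ is not optimal, a positive combination of some binding slacks is eventually nondecreasing. This is impossible, since these slacks tend to $0$.

Put $y^k=[\xi^k]^{-2}A^td^k$ and $p^k=[\xi^k]y^k$. Then $Ay^k=c$, $c^td^k=\|p^k\|^2$ and $0<\chi^k\le\|p^k\|$. Hence

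$$c^tx^k-c^tx^{k+1}\ge\lambda\|p^k\|,$$

and $p^k\to0$. It follows that $y_i^k\to0$ for $i\notin J$, and so

$$c^k:=\sum_{i\in J}y^k_ia_i\longrightarrow c. \tag{2.3}$$

In particular $J\neq\emptyset$, and $c$ lies in the span of the binding columns. The hypothesis on circuits enters through the following lemma.

**Lemma 1.** *Suppose that $\mathcal F^+\ne\emptyset$, and let $J\neq\emptyset$ be the set of restrictions binding at a point of $\mathcal F$. Assume that $J$ supports no crossing circuit.*

*(a) The cone generated by $\{a_i: i\in J\}$ is generated by linearly independent columns from $J$, say $a_1,\dots,a_q$.*

*(b) Write $a_i=\sum_{l\le q}B_{li}a_l$ for $i\in J$. If $g\in\mathbb R^q$ is orthogonal to $q-1$ independent columns of $B$, then $g_lg_s\le0$ for all $l\ne s$.*

For example, take the restrictions $x_1,\ x_2,\ x_3,\ x_1+x_2,\ x_1+x_2+x_3\ge0$. The vectors $g$ are the multiples of $e_l$ and of $e_l-e_s$. If we replace the last restriction by $x_1+x_3\ge0$, then a crossing circuit appears, and so does $g=(1,-1,-1)^t$.

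Let $t^k\in\mathbb R^q$ hold the slacks of the restrictions $1,\dots,q$, so that $t^k>0$ and $t^k\to0$. Let $\Delta^k=(a_1^td^k,\dots,a_q^td^k)^t$. Let $\gamma^k$ and $\gamma$ be the coordinates of $c^k$ and $c$ in the basis $a_1,\dots,a_q$. By (2.3), $\gamma^k\to\gamma$ and $\gamma^k=H_k\Delta^k$, where $H_k=B[\xi^k_J]^{-2}B^t$ is positive definite. Therefore

$$t^{k+1}=t^k-\frac{\lambda}{\chi^k}H_k^{-1}\gamma^k. \tag{2.4}$$

For $S\subset J$ with $q-1$ elements, define $g_S\in\mathbb R^q$ by $g_S^tu=\det(B_S,u)$. Apply the Cauchy–Binet formula to the left side of $\det(H_k+uu^t)=(1+u^tH_k^{-1}u)\det H_k$. This gives

$$H_k^{-1}=\sum_S\beta_S^k\,g_Sg_S^t,\qquad \beta_S^k=\frac{\prod_{i\in S}(\xi_i^k)^{-2}}{\det H_k}>0. \tag{2.5}$$

(Expansions of this kind are standard for weighted least squares; see [BT].) Lemma 1(b) applies to every nonzero $g_S$.

Suppose that $\bar x$ is not optimal. Then $\gamma$ has a negative entry. Write $\gamma=\gamma^+-\gamma^-$, where $\gamma^+,\gamma^-\ge0$ have disjoint supports, and put $V_k=(\gamma^-)^tt^k$. Then $V_k>0$ and $V_k\to0$. From (2.4) and (2.5),

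$$V_{k+1}-V_k=-\frac{\lambda}{\chi^k}\sum_S\beta^k_S\,(g_S^t\gamma^-)(g_S^t\gamma^k). \tag{2.6}$$

Lemma 1(b) and the disjointness of the supports give $(g_S^t\gamma^-)(g_S^t\gamma^+)\le0$. Thus

$$(g_S^t\gamma^-)(g_S^t\gamma)\le-(g_S^t\gamma^-)^2 .$$

If $g_S^t\gamma^-=0$, the corresponding term of the sum in (2.6) vanishes for all $k$. Otherwise it is negative for large $k$, because $\gamma^k\to\gamma$. There are finitely many sets $S$, so $V_{k+1}\ge V_k$ for all large $k$. This contradiction proves Theorem 3 •

**Proof of Lemma 1.** A vector from the given point to a point of $\mathcal F^+$ has a positive inner product with every $a_i$, $i\in J$. Hence the cone is pointed, and every circuit supported on $J$ has entries of both signs. As such a circuit is not crossing, one of the two signs occurs only once.

Choose one column on each extreme ray of the cone. A circuit among the chosen columns would express one of them as a positive combination of others, which is impossible. This proves (a). It also shows that $B\ge0$ and that the first $q$ columns of $B$ are $e_1,\dots,e_q$.

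For (b), let the columns $B_S$ be a basis of $g^\perp$, and suppose that $g_lg_s>0$ with $l\neq s$. Then $l,s\notin S$. The $q+1$ vectors $B_S,e_l,e_s$ have rank $q$, so they satisfy a unique linear relation up to scale, and this relation is a circuit. Since $g_se_l-g_le_s\in g^\perp$, the coefficients of $e_l$ and $e_s$ in it have opposite signs. One of the two, say that of $e_l$, is the only coefficient with its sign. Then $e_l$ is a positive combination of $e_s$ and possibly other columns of $B$. Since $B\ge0$, the $s$th entry of $e_l$ would be positive. This is false, and Lemma 1 is proved •

## 3. Convergence to a vertex that is not optimal

**Proof of Theorem 4.** Move $v$ to the origin. Let $J$ be the set of restrictions binding there and let

$$C=\{x: a_i^tx\ge0\ \text{ for } i\in J\}.$$

The columns $a_i$, $i\in J$, span $\mathbb R^n$. For $j=1,2$, let $C_j$ be the face of $C$ generated by $G_j$, and let $I_j$ be the set of $i\in J$ for which $a_i^tx$ vanishes on $C_j$.

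Since $v$ is not optimal, $G_1$ and $G_2$ are proper faces. Since no facet contains both, neither of them is $\{v\}$, and the nonempty sets $I_1$ and $I_2$ are disjoint. Moreover, $c^tx>0$ on $C_j\setminus\{0\}$, while $c^tg=-1$ for some $g\in C$.

Let $z_j$ maximize $\sum_{i\in J\setminus I_j}\log a_i^tx$ on the polytope $\{x\in C_j: c^tx=1\}$. Put

$$T_j=\{t: c^tt=0,\ a_i^tt=0\text{ for } i\in I_j\},\qquad Q_j(x,x')=\sum_{i\in J\setminus I_j}\frac{(a_i^tx)(a_i^tx')}{(a_i^tz_j)^2}.$$

The form $Q_j$ is positive definite on $T_j$, and the choice of $z_j$ gives

$$\sum_{i\in J\setminus I_j}\frac{a_i^tt}{a_i^tz_j}=0\qquad\text{for } t\in T_j. \tag{3.7}$$

Define the projection $P_j:\mathbb R^n\to T_j$ by requiring $Q_j(h-P_jh,t)=0$ for all $t\in T_j$. The map $R_jh=h-2P_jh$ is its own inverse. It preserves $c^th$, and it preserves $a_i^th$ for $i\in I_j$. Write $j'=3-j$ and set $h_j=R_j(z_{j'}-z_j)$. Then

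$$c^th_j=0,\qquad a_i^th_j=a_i^tz_{j'}>0\quad\text{for } i\in I_j. \tag{3.8}$$

The idea is the following. From a point close to the ray through $z_j$, the algorithm heads almost exactly for the origin. The small amount by which it misses can be arranged to lie close to the ray through $z_{j'}$. Since this is unstable forward in time, we will build the iterates backward. We first describe the direction near these rays.

**Lemma 2.** *There are $\eta\in(0,1)$ and $K\ge1$ with the following property. Let $c^th=0$, $\|h-h_j\|\le\eta$, $0<r\le\delta\le\eta$ and $x=r(z_j+\delta h)$. Then $x\in\mathcal F^+$, and*

$$N(x)=\frac{d(x)}{c^td(x)},\qquad u_i(x)=\frac{r\,a_i^tN(x)}{\xi_i(x)}$$

*satisfy*

$$\|N(x)-z_j-2\delta P_jh\|\le K\delta^2,\qquad \max_{i\in I_j}|u_i(x)|\le K\delta,\qquad \min_{i\in I_j}u_i(x)\le-\delta/K. \tag{3.9}$$

Put $\theta=\sqrt{1-\lambda}$, $L=4K$ and $W=[\theta/L,\,L\theta]$. From now on $\theta$ is small. The constants in $O(\cdot)$, and the bound required of $\theta$, depend only on $\Pi$, $G_1$ and $G_2$. The next lemma takes one step backward.

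**Lemma 3.** *There is $M$ such that the following holds for all small $\theta$. Let $x'=r'w'$, where*

$$w'=z_{j'}+\delta'h',\qquad 0<r'\le\theta^4,\qquad \delta'\in W,\qquad c^th'=0,\qquad\|h'-h_{j'}\|\le M\theta .$$

*Then there are $\delta>0$ and $h$, with*

$$c^th=0,\qquad \|h-h_j\|\le M\theta,\qquad \delta\delta'=\theta^2(1+O(\theta)),$$

*such that the algorithm maps $x=(r'/\delta)w$ to $x'$, where $w=z_j+\delta h$. Lemma 2 applies to $x$, and*

$$\delta w'=w-(1-\delta)N(x),\qquad \theta^2=\delta\min_{i\in I_{j'}}\frac{a_i^tw'}{a_i^tw}. \tag{3.10}$$

Fix $0<\rho\le\theta^4$ and $0<r_0<\rho$. Let $j_k$ be $1$ for even $k$ and $2$ for odd $k$. Starting from $\delta_0=\theta$ and $h^0=h_1$, we use Lemma 3 to construct points

$$p_k=r_kw_k,\qquad w_k=z_{j_k}+\delta_kh^k,\qquad r_k=r_{k-1}/\delta_k\quad(k\geq1),$$

such that the algorithm maps $p_k$ to $p_{k-1}$. We stop as soon as $r_k>\rho$. For the construction to continue until then, we must show that $\delta_k$ stays in $W$.

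Suppose that $\delta_0,\dots,\delta_{k-1}\in W$ and that $p_k$ has been constructed. Lemma 3 gives $\delta_l\delta_{l-1}=\theta^2(1+O(\theta))$ for $1\le l\le k$. In particular, if $k\le2$, then $\delta_k=\theta(1+O(\theta))\in W$. For $2\le l\le k$ we also get

$$\delta_l=\delta_{l-2}(1+O(\theta)),\qquad w_l-w_{l-2}=\delta_lh^l-\delta_{l-2}h^{l-2}=O(\theta^2). \tag{3.11}$$

Let $2\le l\le k$ and $i\in I_{j_{l-1}}$. The first equation in (3.10), for the step from $p_{l-1}$ to $p_{l-2}$, gives

$$\delta_{l-1}\,a_i^tw_{l-2}=a_i^tw_{l-1}\,\big(1-(1-\delta_{l-1})u_i(p_{l-1})\big).$$

Insert this in the second equation of (3.10), for the step from $p_l$ to $p_{l-1}$:

$$\theta^2=\delta_l\delta_{l-1}\min_{i\in I_{j_{l-1}}}\ \frac{a_i^tw_{l-2}}{a_i^tw_l}\cdot\frac1{1-(1-\delta_{l-1})u_i(p_{l-1})}.$$

Since $I_1\cap I_2=\emptyset$, the numbers $a_i^tw_l$ here are bounded away from $0$. By (3.11), the first quotient is $1+O(\theta^2)$. Define $\kappa_l=-\min_{i\in I_{j_l}}u_i(p_l)$. Then (3.9) gives $\delta_l/K\le\kappa_l\le K\delta_l$ and

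$$\log\delta_l+\log\delta_{l-1}=\log\theta^2+\kappa_{l-1}+O(\theta^2).$$

For $k\ge3$, subtracting the case $l=k-1$ from the case $l=k$ yields

$$\log\delta_k-\log\delta_{k-2}=\kappa_{k-1}-\kappa_{k-2}+O(\theta^2). \tag{3.12}$$

By (3.11), $\delta_k$ can leave $W$ only if $\delta_{k-2}$ is near the end through which it leaves. We show that (3.12) prevents this.

- If $\delta_{k-2}\ge L\theta/2$, then $\delta_{k-1}\le3\theta/L$. Hence $\kappa_{k-1}-\kappa_{k-2}\le 3\theta/4-2\theta$, and $\delta_k<\delta_{k-2}$.
- If $\delta_{k-2}\le2\theta/L$, then $\delta_{k-1}\ge L\theta/3$. Hence $\kappa_{k-1}-\kappa_{k-2}\ge4\theta/3-\theta/2$, and $\delta_k>\delta_{k-2}$.

Therefore $\delta_k\in W$, and the induction is complete.

As $\delta_k\le L\theta<1$, the construction stops, at a point with $\rho<r_k\le L\rho/\theta$. As $\delta_k\ge\theta/L$, the number of steps tends to infinity when $r_0\to0$. All the $w_k$ belong to the compact set

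$$\Omega=\{z_j+\delta h:\ j\in\{1,2\},\ \delta\in W,\ c^th=0,\ \|h-h_j\|\le M\theta\}.$$

By Lemma 2, $X=\{rw: w\in\Omega,\ \rho\le r\le L\rho/\theta\}$ is a compact subset of $\mathcal F^+$. We have shown that, for every $\ell$, some point of $X$ has iterates that satisfy

$$\|x^k\|\le(L\theta)^k\,\frac{L\rho}{\theta}\,\max_{w\in\Omega}\|w\|\qquad\text{for } k\le\ell.$$

The map (1.2) is continuous on $\mathcal F^+$. Hence an accumulation point of these starting points satisfies the bound for all $k$, and its iterates converge to $v=0$. Since $\rho$ can be arbitrarily small, $v$ is a trap •

**Proof of Lemma 2.** We omit the index $j$, and the terms $O(\cdot)$ in this proof are uniform in $r$, $\delta$ and $h$. Put $\sigma_i=\xi_i(x)/r$. By (3.8), for small $\eta$ the $\sigma_i$ are positive and have the following sizes:

- for $i\in I$, $\sigma_i=\delta a_i^th$ lies between two positive multiples of $\delta$;
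- for $i\in J\setminus I$, $\sigma_i=a_i^tz+\delta a_i^th$ lies between two positive constants;
- for $i\notin J$, $1/\sigma_i=O(r)=O(\delta)$.

In particular $x\in\mathcal F^+$. The vector $N=N(x)$ minimizes $\sum_i(a_i^tN/\sigma_i)^2$ subject to $c^tN=1$. If $\nu$ is the minimum value and $y_i=a_i^tN/\sigma_i^2$, then

$$\sum_iy_ia_i=\nu c. \tag{3.13}$$

Comparing $N$ with $z$ gives $\nu=O(1)$. The columns in $J$ span $\mathbb R^n$ and their $\sigma_i$ are bounded. Hence $N=O(1)$ and, since $c^tN=1$, $\nu$ is bounded away from $0$. It follows that $y_i=O(1)$ for $i\in J\setminus I$ and $y_i=O(\delta^2)$ for $i\notin J$. By (3.13), the vector $f=\sum_{i\in I}y_ia_i$ is $O(1)$.

Let $N'$ be the orthogonal projection of $N$ on the span of $\{a_i: i\in I\}$. Then

$$\|N'\|^2=O(\delta^2)\sum_{i\in I}\frac{(a_i^tN)^2}{\sigma_i^2}=O(\delta^2)\,f^tN'=O(\delta^2)\,\|N'\| .$$

Thus $N'=O(\delta^2)$. For $i\in I$ we get $y_i=O(1)$ and $u_i=\sigma_iy_i=O(\delta)$, which is the second bound in (3.9).

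We can now write $N=z+t+O(\delta^2)$, with $t\in T$ and $t=O(1)$. For $i\in J\setminus I$,

$$y_i=\frac1{a_i^tz}+\frac{a_i^t(t-2\delta h)}{(a_i^tz)^2}+O(\delta^2+\delta\|t\|).$$

Multiply (3.13) by any $t'\in T$ and use (3.7). The result is

$$Q(t-2\delta h,\,t')=O(\delta^2+\delta\|t\|)\,\|t'\|,$$

so that $t=2\delta Ph+O(\delta^2+\delta\|t\|)$. This shows first that $t=O(\delta)$, and then that the first bound in (3.9) holds.

Finally, for small $\eta$ we have $y_i>0$ for $i\in J\setminus I$. Multiply (3.13) by the vector $g\in C$ with $c^tg=-1$. Since $a_i^tg\ge0$ for $i\in J$,

$$\sum_{i\in I}y_i\,a_i^tg\le-\nu+O(\delta^2).$$

For small $\eta$, some $y_i$ with $i\in I$ is therefore below a fixed negative constant. This gives the third bound in (3.9) •

**Proof of Lemma 3.** Let $D$ be the compact convex set of pairs $(\delta,h)$ with

$$\theta/(2L)\le\delta\le2L\theta,\qquad c^th=0,\qquad \|h-h_j\|\le M\theta.$$

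For such a pair, put $w=z_j+\delta h$ and $x=(r'/\delta)w$. Whatever $M$ is, Lemma 2 applies to $x$ once $\theta$ is small, because $r'/\delta\le2L\theta^3\le\delta$. Define

$$E=\frac{w-(1-\delta)N(x)}{\delta}-z_j-R_jh .$$

Then $c^tE=0$. By (3.9), $\|E\|\le K'\delta$, with $K'$ independent of $M$. Consider the continuous map $(\delta,h)\mapsto(\tilde\delta,\tilde h)$ given by

$$\tilde\delta=\theta^2\max_{i\in I_{j'}}\frac{a_i^tw}{a_i^tw'},\qquad \tilde h=R_j(w'-z_j-E)=h_j+R_j(\delta'h'-E).$$

We have $c^t\tilde h=0$. If $M\theta\le\eta$, then $\|\tilde h-h_j\|\le K''\theta$, with $K''$ independent of $M$. We take $M=K''$. For $i\in I_{j'}$, (3.8) gives

$$a_i^tw=a_i^tz_j+O(\theta),\qquad a_i^tw'=\delta'\,(a_i^tz_j+O(\theta)),\qquad a_i^tz_j>0 .$$

Hence $\tilde\delta\delta'=\theta^2(1+O(\theta))$, and the map sends $D$ into itself. By Brouwer's theorem it has a fixed point. The two fixed point equations are exactly (3.10).

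The first equation in (3.10) says that $x'=x-\tau d(x)$ for some $\tau>0$. This is the step (1.2) if and only if $\min_i\xi_i(x')/\xi_i(x)=1-\lambda=\theta^2$. By the second equation in (3.10), the minimum over $I_{j'}$ equals $\theta^2$. For $i\in J\setminus I_{j'}$, the ratio is $\delta\,a_i^tw'/a_i^tw$, which is at least a positive constant times $\theta$. For $i\notin J$, it is $1+O(\theta^3)$. So for small $\theta$ the other ratios exceed $\theta^2$, and Lemma 3 is proved •

## 4. Safe polytopes and matrices

**Proof of Theorem 2.** Let $v$ lie on more than $n$ facets, and let $C$ be the cone of feasible directions at $v$. We claim that some extreme ray of $C$ is missed by two facets of $C$.

Suppose not, and choose for each facet an extreme ray that is not contained in it. That ray lies in all the other facets. Taking inner products with these rays shows that the facet normals are linearly independent. This is impossible, as there are more than $n$ of them.

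Let $g$ generate a ray that is missed by two facets. Take $c_0$ such that $c_0^tx\ge0$ on $C$, with equality only on this ray. For small $\epsilon>0$, the objective $c=c_0-\epsilon g$ is negative on $g$ and positive on all the other extreme rays. These conditions on $c$ are open. They imply that $v$ is not optimal and that it is the unique minimizer on the two corresponding facets of $\mathcal F$. By Theorem 4, $v$ is a trap.

Conversely, suppose that $\mathcal F$ is simple and that the restrictions define distinct facets. Then the restrictions binding at any point are linearly independent, and Theorem 3 shows that $(A,b)$ is safe •

**Proof of Theorem 1.** Condition 2 implies condition 1 by Theorem 3. It implies condition 3 by Lemma 1(a), since the feasible directions at each vertex are then described by $n$ independent restrictions.

Now let $\omega$ be a crossing circuit. Add independent columns to its support to obtain a set $J$ of $n+1$ columns with rank $n$. Take $b_i=0$ for $i\in J$ and $b_i=-1$ otherwise. The origin is a vertex of $\mathcal F$, and $x\mapsto A_J^tx$ identifies its cone of feasible directions with

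$$\{s\in\mathbb R^J:\ s\ge0,\ \omega_J^ts=0\}.$$

Since $\omega$ has entries of both signs, this cone contains a positive vector, so $\mathcal F^+\neq\emptyset$. Both signs remain after we delete any one entry of $\omega$. Hence, for each $i\in J$, the cone contains a vector whose only zero entry is $s_i$. The origin therefore lies on $n+1$ facets, and condition 3 fails. By Theorem 2 the origin is a trap for some $c$, and condition 1 fails too •

**Proof of Corollary 1.** For (a), recall that for order at least $3$ the restrictions $x_{ij}\ge0$ define distinct facets. Let $v^*$ be the best permutation matrix and $v$ the second best. There are at least two positions in which $v^*$ has a $1$ and $v$ has a $0$. The corresponding facets contain $v$ but not $v^*$. So $v$ is the unique minimizer on both of them, and Theorem 4 applies.

For (b), the vertex $v=-\operatorname{sign}(c_i)e_i$ is not optimal. Take $l$ with $|c_l|<|c_i|$. Then $v$ is the unique minimizer on the edges that join it to $e_l$ and to $-e_l$. No facet contains both $e_l$ and $-e_l$, so Theorem 4 applies again •

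We end this section with three remarks on condition 2 of Theorem 1.

First, it is a known condition in convex geometry. A set of vectors is in *conical position* if it lies in an open half space and none of its members is a nonnegative combination of the others. Any circuit in such a set is crossing, and the set $J$ in the proof of Theorem 1 is in conical position. Bui [B, Theorem 6] shows that an $n$-dimensional polytope is *strongly monotypic*, in the sense of [MSS], exactly when no $n+1$ of its facet normals are in conical position. Thus the safe matrices of Theorem 1 are those whose columns point along the inner facet normals of a strongly monotypic polytope.

Second, the condition allows degeneracy in any dimension. Take lower bounds on the variables, lower bounds on their sums over a family of sets any two of which are nested or disjoint, and an upper bound on the sum of all the variables. Each circuit says that one of these sets is a disjoint union of others. No such circuit is crossing, so the matrix is safe.

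Third, consider the dual of a network flow problem. It has one restriction $x_q-x_p\ge b_{pq}$ for each arc of a strongly connected digraph, and one variable is fixed at $0$. The circuits are the cycles of the underlying graph. The matrix is therefore safe if and only if no cycle has two forward arcs and two backward arcs.

## 5. Redundant restrictions

**Proof of Theorem 5.** Let $\lambda=35/36$, $c=(-81,\,45236,\,45236)^t$, $p=(1,9,1)^t$ and $f=(3,35,-5)^t$. Describe the orthant of $\mathbb R^3$ by the restrictions $a^tx\ge0$ below, each repeated the indicated number of times.

| $a^tx$ | copies | $a^tp$ | $a^tf$ | $a^tf/(a^tp)^2$ |
|---|---|---|---|---|
| $x_1$ | 45 | 1 | 3 | 3 |
| $x_2$ | 45 | 9 | 35 | 35/81 |
| $x_3$ | 45 | 1 | −5 | −5 |
| $x_1+x_2$ | 2250 | 10 | 38 | 19/50 |
| $x_1+x_3$ | 2250 | 2 | −2 | −1/2 |
| $5x_2+3x_3$ | 128128 | 48 | 160 | 5/72 |
| $3x_2+5x_3$ | 128128 | 32 | 80 | 5/64 |

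Let $H(x)$ be the sum of $aa^t/(a^tx)^2$ over all these restrictions. The last column gives

$$H(p)f=\left(-135,\ \tfrac{226180}{3},\ \tfrac{226180}{3}\right)^t=\tfrac53\,c .$$

So the direction at $p$ is a positive multiple of $f$. The largest ratio $a^tf/a^tp$ is $35/9$, attained only by the copies of $x_2\ge0$. The step therefore takes $p$ to $p-f/4=(1,1,9)^t/4$. The data are symmetric in $x_2$ and $x_3$, and the step commutes with positive scalings of $x$. Hence the next iterate is $p/16$.

Now add the restriction $\mathbf 1^tx=x_1+x_2+x_3\le1$. The feasible region becomes a tetrahedron, and the origin is not optimal because $c_1<0$. Write $x=rw$ with $w_1=1$. Then

$$d(x)=r^2\Big(H(w)+\frac{r^2\,\mathbf 1\mathbf 1^t}{(1-r\mathbf 1^tw)^2}\Big)^{-1}c .$$

For $w$ near $p$ and small $r>0$, the next two steps are still limited by $x_2\ge0$ and then by $x_3\ge0$. Their composition has the form

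$$\Phi(w,r)=(\varphi(w,r),\ r\psi(w,r)),$$

where $\varphi$ and $\psi$ extend smoothly to a neighborhood of $(p,0)$. At this point $\varphi=p$, $\partial\varphi/\partial r=0$ and $\psi=1/16$. Thus $(p,0)$ is a fixed point of $\Phi$, and the direction of the $r$ axis is an eigenvector of its derivative, with eigenvalue $1/16$.

We use the stable manifold theorem in the following form [HPS, section 5]. Through a fixed point of a $C^1$ map, which need not be invertible or hyperbolic, there passes a $C^1$ disc whose points stay near the fixed point and converge to it under iteration. The disc is tangent to the sum of the generalized eigenspaces for the eigenvalues of modulus less than $1$.

In our case the disc contains a curve tangent to the $r$ axis, and hence points with $r>0$. Starting from one of them, $x^{2k}\to0$. Since the whole sequence converges, $\bar x=0$, and Theorem 5 is proved •
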